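# PRIORITIES HURT: TIGHT HARDNESS FOR VIRTUAL CIRCUIT ROUTING IN GROWING UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study virtual circuit routing in an undirected network that grows over time, where a request may use only the edges present when it arrives. The fractional version is the priority multicommodity flow of Antoniadis et al., which has a poly-logarithmic flow-cut gap, as ordinary undirected flow does. We ask whether the likeness extends to routing on single paths with small congestion.

It does not. Even offline, with unit demands and a single sink, randomized rounding is essentially optimal. Let $m$ be the number of edges. Congestion is hard to approximate within $\Omega(\log m/\log\log m)$ unless NP has randomized $n^{O(\log\log n)}$-time algorithms. For every constant $c$, throughput with congestion $c$ is hard to approximate within $m^{\Omega(1/c)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both bounds hold unconditionally as integrality gaps. For every large constant $\alpha$, dynamic power with exponent $\alpha$ is NP-hard to approximate within $\Omega(\alpha/\log\alpha)^\alpha$. Without priorities, all three single-sink problems are solvable exactly.

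**Key words.** virtual circuit routing, priority flows, hardness of approximation, energy efficiency

## 1. Introduction

An operator who powers links on only when they are needed runs a network that grows with its traffic. A virtual circuit keeps its route, so it is confined to the links that were on when it was set up. Antoniadis et al. [4] met this constraint in analyzing their online algorithm for energy efficient routing, and formalized it as *priority multicommodity flow*. In this paper we study how well such flows can be turned into circuits.

**The Priority Circuit Routing Problem.** We are given an undirected multigraph with $m$ edges, and $k$ unit-demand requests, each a pair of vertices. Every edge and every request has an integer *priority*, which we think of as its arrival time. A request must use a single path, on edges whose priorities are at most its own. The load $\ell_e$ is the number of paths through edge $e$. We consider three objectives.

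- *Congestion:* route all requests and minimize $\max_e\ell_e$.
- *Throughput with congestion $c$:* route as many requests as possible, keeping every $\ell_e\le c$.
- *Dynamic power:* route all requests and minimize $\sum_e\ell_e^\alpha$.

If requests may be split among paths, a routing of all of them with congestion at most 1 is a *priority flow of value 1*. An instance is *single-sink* if all requests share a destination.

**Undirected or directed?** Without priorities, these two kinds of graph behave very differently. In an undirected graph, a $1/\mathrm{polylog}\,k$ fraction of any multicommodity flow can be routed on single paths with congestion 2 [9]. In a directed graph, congestion $c$ can force a loss of $m^{\Omega(1/c)}$ [8].

Priority flows appear to belong on the undirected side, since their flow-cut gap is poly-logarithmic [4]. The known obstruction to rounding them [19] is a grid of pairwise crossings, which disappears at congestion 2. This suggests our question: *once a little congestion is allowed, do priority flows round like undirected flows or like directed ones?*

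### 1.1. Our Results

They round like directed flows, and this happens with a single sink. In each theorem $\gamma>0$ is an absolute constant.

**THEOREM 1.1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm distinguishes single-sink instances routable with congestion 1 from those that need congestion at least $\gamma\log m/\log\log m$. Unconditionally, there are arbitrarily large single-sink instances that need this much congestion and have a priority flow of value 1.*

Rejecting requests does not help much.

**THEOREM 1.2.** *Fix an integer $c\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes single-sink instances routable with congestion 1 from those in which at most $k/m^{\gamma/c}$ requests can be routed with congestion $c$. Unconditionally, there are arbitrarily large instances of the second kind that have a priority flow of value 1.*

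Our last result concerns the objective of the final routing step in the online algorithm of [4].

**THEOREM 1.3.** *For every sufficiently large constant $\alpha$, it is NP-hard to approximate the minimum dynamic power of single-sink instances within $(\gamma\alpha/\log\alpha)^\alpha$.*

Randomized rounding achieves ratios $O(\log m/\log\log m)$, $O(m^{1/c})$ and $O(\alpha/\log\alpha)^\alpha$, with any number of sinks (Appendix A). So each theorem is tight up to the value of $\gamma$. Subdividing the edges gives the same results in simple graphs.

### 1.2. Our Techniques

Everything rests on one gadget, which carries $h$ levels of traffic. Any one level can cross it with congestion 1. However, if every level sends even a small fraction of its full traffic, some edge is used by all $h$ levels.

In a directed graph, orientations keep paths on their intended routes. Here a late request may use every earlier edge in either direction. We therefore make each level $K^2$ times wider than the previous one, for a parameter $K$, so that earlier edges can divert only a small part of its traffic. To add a level, we run narrow paths across all the lanes of the wider levels.

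Done directly, this gives size $K^{\Theta(h^2)}$, whereas tight bounds need $K^{O(h)}$. So we also split every level into $K$ branches. Each combination of branches, one per level, seems to need its own subgadget, and there are $K^h$ combinations. Instead we list random combinations and shrink the $r$th subgadget by a factor of about $r^2$. This subgadget works only if the product of the traffic densities is $r$ times larger. Traffic that avoids the early combinations turns out to be concentrated enough for a later one.

For throughput, a routing could simply reject one whole level. We prevent this by placing many copies of the network in series, with shifted priorities, so that requests change level from copy to copy.

### 1.3. Related Work

The closest work is by Shepherd and Vetta [19]. They showed that single-sink throughput with priorities is NP-hard to approximate within $m^{1/2-\epsilon}$ at congestion 1, even in planar graphs. For $c=1$ their exponent is better than ours. We know of no earlier polynomial lower bound for any $c\ge2$.

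Without priorities, Chuzhoy [7] obtained a poly-logarithmic throughput approximation with constant congestion in undirected graphs, and Chuzhoy and Li [9] reduced the congestion to 2. The best hardness we know for undirected congestion minimization is roughly $\log\log m$ [2], and it needs many sinks. For directed graphs with many sinks, bounds of the form in Theorems 1.1 and 1.2 are due to Chuzhoy, Guruswami, Khanna and Talwar [8], following Andrews and Zhang [3]. For power objectives, see [15] for rounding and [16] for hardness when the allowed routes are arbitrary sets of resources.

We borrow from [3, 8] the plan of making mutually inconsistent PCP answers meet on an edge, and from [1] the use of expander walks to amplify gaps. Nested intervals accumulate load in the scheduling lower bound of [10], much as they do in our crossing step. Our random list is a weighted relative of hitting sets for combinatorial rectangles [14].

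## 2. Preliminaries

We write $[h]=\{1,\dots,h\}$ and $x_+=\max(x,0)$. An edge *leaves* a vertex set if exactly one of its ends is in the set.

A *label cover* instance consists of a bipartite graph with sides $U,V$, label sets $\Sigma,\Sigma'$ for the two sides, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ projects the label of $u$ to that of $v$.

**THEOREM 2.1** ([5, 11, 18]). *For $0<\epsilon\le1/2$, a 3SAT formula of size $n$ can be reduced in time $n^{O(\log(1/\epsilon))}$ to a label cover instance whose graph is regular on each side, with degrees and label sets of size $\epsilon^{-O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than an $\epsilon$ fraction.*

The next statement is [12, Theorem 3.6], applied to an explicit expander whose nontrivial normalized eigenvalues have absolute value at most $1/12$.

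**THEOREM 2.2.** *There is a constant $d$ such that on any vertex set $U$ one can efficiently build a $d$-regular multigraph with the following property. For any set of at most $2|U|/3$ vertices, at most a $(3/4)^L$ fraction of the $L$-step walks stay inside the set.*

## 3. The Collision Gadget

Fix an integer $K\ge2$.

**DEFINITION 3.1.** An *$h$-level gadget with widths $w_1,\dots,w_h$* is an undirected multigraph with edge levels in $\{0,\dots,h\}$ and terminals $s_a,t_a$ for $0\le a\le h$, such that:

1. The level-0 edges form a path from $s_0$ to $t_0$, called the *spine*.
2. For $a\ge1$, there are $w_a$ edge-disjoint $s_a$–$t_a$ paths, called *lanes*, that use only levels $0$ and $a$.
3. For $a\ge1$, exactly $w_a$ edges meet $s_a$, and all have level $a$.

We put $w_0=1$. The widths are *spaced* if $w_1\ge K$ and $w_{a+1}=K^2w_a$ for $1\le a<h$.

A *trace* in a graph with edge levels is a tuple $(F_1,\dots,F_h)$ of edge sets, where $F_a$ contains only edges of level at most $a$. Later, $F_a$ will be the set of edges used by the level-$a$ requests. For a gadget $Y$ in the graph, define the *density*

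$$\mu_a(Y)=\frac{\text{size of a minimum $s_a$–$t_a$ cut in }(V(Y),\,F_a\cap E(Y))}{w_a}\in[0,1].$$

The trace *collides* in $Y$ if some spine edge of $Y$ lies in every $F_a$.

**THEOREM 3.2.** *For $1\le h\le K$, a randomized algorithm running in time $K^{O(h)}$ builds an $h$-level gadget $Y$ with widths $w_a=K^{2a-1}$. With probability at least $1/2$ the gadget is* sound: *every trace with $\mu_a(Y)\ge31h/K$ for all $a$ collides in $Y$.*

We first describe how gadgets are connected. We then give two recursive steps and combine them.

### 3.1. Wiring Gadgets Together

Take disjoint $h$-level gadgets $Y_1,\dots,Y_R$ with the same widths, where $Y_r$ has a *label* $z^r\in O^h$ over some alphabet $O$. To *wire* them, do the following.

1. For each $a\in[h]$ and $o\in O$, form the *chain* $(a,o)$. It lists the gadgets with $z^r_a=o$, in lexicographic order of
$$(z^r_{a+1},\dots,z^r_h,\ z^r_1,\dots,z^r_{a-1},\ r).$$
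2. Form one chain of level 0. It lists all the gadgets, in lexicographic order of $(z_1^r,\dots,z_h^r,r)$.
3. Give each chain a start vertex and an end vertex outside the gadgets. Chains may share these vertices.
4. Along a chain of level $a$, join the start to $s_a$ of the first gadget, $t_a$ of each gadget to $s_a$ of the next, and $t_a$ of the last gadget to the end. Each join is a *bundle* of $w_a$ parallel edges of level $a$. An empty chain is one bundle from start to end.

The labels have *overlap* at most $\Delta$ if, once any one coordinate is fixed, each other coordinate takes at most $\Delta$ values among them. The cyclic sorting rule in step 1 lets a cut in one gadget extend cheaply to a cut of its chain.

**LEMMA 3.3.** *Suppose the widths are spaced and the overlap is at most $K$. Fix a trace, a chain $(a,o)$ with $a\ge1$, and a gadget $Y$ on it. There is a set $S$ of vertices in the gadgets of this chain such that the chain's first bundle ends in $S$, and at most $(\mu_a(Y)+9/K)w_a$ edges of $F_a$ outside that bundle leave $S$.*

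*Proof.* Let $S$ consist of all gadgets before $Y$ on the chain, together with the $s_a$-side of a minimum cut in $Y$. Edges inside gadgets contribute $\mu_a(Y)w_a$. No level-$a$ bundle leaves $S$ except the first, and $F_a$ has no edges of higher level. It remains to count bundles of levels $b<a$.

Let $1\le b<a$. Partition the gadgets of chain $(a,o)$ into *runs*, according to the value of $(z_b,\dots,z_{a-1})$. There are at most $K^{a-b}$ runs. Each run is consecutive on one level-$b$ chain, because that chain is sorted first by $(z_{b+1},\dots,z_a)$. Within a run, both that chain and chain $(a,o)$ sort by

$$(z_{a+1},\dots,z_h,\ z_1,\dots,z_{b-1},\ r).$$

So along the level-$b$ chain, a run has some gadgets contained in $S$, then possibly $Y$, and then gadgets disjoint from $S$. At most three level-$b$ bundles can leave $S$ from this run: the one entering the run, the one after the last gadget contained in $S$, and the one after $Y$.

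For $b=0$ the same argument applies, with at most $K^{a-1}$ runs defined by $(z_1,\dots,z_{a-1})$. Since $w_b=w_a/K^{2(a-b)}$ for $b\ge1$, and $w_a\ge K^{2a-1}$, the lower levels contribute at most

$$3K^{a-1}+3\sum_{b=1}^{a-1}K^{a-b}w_b\ \le\ \frac{3w_a}{K}+3w_a\sum_{j\ge1}K^{-j}\ \le\ \frac{9w_a}{K}.\qquad∎$$

### 3.2. A List That Finds Concentration

A *test* is a function $f(z)=\prod_{a=1}^h\nu_a(z_a)$ on $[K]^h$, where each $\nu_a$ takes values in $\{0,1/K,\dots,1\}$. Let $\bar f$ be its mean. A list $z^1,z^2,\dots$ of points in $[K]^h$ is *good* if every test has an index $r$ with

$$f(z^r)\ \ge\ r\bar f/K^6.\tag{3.1}$$

**LEMMA 3.4.** *For $h\le K$, a list of $K^{h+3}$ independent uniform points is good with probability at least $1/2$.*

*Proof.* Fix a test, put $X=K^h$, and sort its values as $f_1\ge\dots\ge f_X$. We have $\sum_jf_j=X\bar f$ and $\sum_{j\le X}1/j\le1+h\ln K\le K^2$. Hence some $j$ satisfies $f_j\ge X\bar f/(jK^2)$.

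Except with probability $e^{-K^3}$, the list contains one of the top $j$ points at an index $r\le\lceil K^3X/j\rceil\le2K^3X/j$. Then $f(z^r)\ge r\bar f/(2K^5)$, which gives (3.1). There are at most $(K+1)^{K^2}$ tests, and $(K+1)^{K^2}e^{-K^3}\le1/2$. ∎

A good list stays good when coordinates are dropped, as we may take $\nu_a\equiv1$ on them. So one list serves the whole construction. We fix one for the rest of this section.

### 3.3. Splitting and Crossing

The induction needs a property stronger than soundness.

**DEFINITION 3.5.** A *$\theta$-family of weight $B$* consists of a gadget $Y(Z)$ for each $Z\ge1$, all with the same widths. The gadget $Y(Z)$ has at most $BZ^2$ edges, and a trace collides in it whenever

$$\prod_a\big(\mu_a(Y(Z))-\theta\big)_+\ \ge\ 1/Z.$$

**LEMMA 3.6 (Splitting).** *A $\theta$-family of weight $B$ with spaced widths $w_1,\dots,w_h$ yields a $(\theta+10/K)$-family of weight $K^{15}B$ with widths $Kw_1,\dots,Kw_h$.*

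*Proof.* Fix $Z\ge1$. For each index $r\le K^6Z$ of the list, take a copy $Y_r$ of $Y(K^6Z/r)$ and label it $z^r$. Wire the copies over the alphabet $[K]$, with all level-$a$ chains running from a new terminal $s_a$ to a new terminal $t_a$. Call the result $Y'$. For $a\ge1$, the $K$ chains of level $a$ use disjoint sets of copies, and each carries $w_a$ lanes. So $Y'$ has the required widths.

The copies have at most $\sum_rB(K^6Z/r)^2\le2K^{12}BZ^2$ edges. If there are $R$ copies, each level has at most $R+K\le(K+1)R$ bundles. Every copy has at least $w_0+\dots+w_h$ edges, so wiring multiplies the size by at most $K+2$. This gives the stated weight.

Now take a trace with $\prod_a(\mu_a(Y')-\theta-10/K)_+\ge1/Z$. Let $g_a(o)$ be the least value of $\mu_a(Y_r)$ on chain $(a,o)$, or 1 if the chain is empty. Apply Lemma 3.3 to a minimizer on each nonempty level-$a$ chain. The resulting sets, together with $s_a$, form an $s_a$–$t_a$ cut in $Y'$. Therefore

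$$\mu_a(Y')\ \le\ \frac1K\sum_{o\in[K]}g_a(o)+\frac9K.$$

Let $\nu_a(o)$ be $(g_a(o)-\theta)_+$, rounded down to a multiple of $1/K$. The mean of $\nu_a$ is at least $(\mu_a(Y')-\theta-10/K)_+$. So the corresponding test has $\bar f\ge1/Z$, and (3.1) gives an index $r$ with $f(z^r)\ge r/(K^6Z)$.

Since $f\le1$, we have $r\le K^6Z$, and the copy $Y_r$ exists. It satisfies

$$\prod_a(\mu_a(Y_r)-\theta)_+\ \ge\ f(z^r)\ \ge\ \frac{r}{K^6Z}.$$

The trace therefore collides in $Y_r$, whose spine is part of the spine of $Y'$. ∎

**LEMMA 3.7 (Crossing).** *For $h\ge1$, a $\theta$-family of weight $B$ with $h-1$ levels and widths $K^3,K^5,\dots,K^{2h-1}$ yields a $(\theta+10/K)$-family of weight $5KB$ with $h$ levels and widths $K,K^3,\dots,K^{2h-1}$.*

*Proof.* Wire $K$ copies $Y_1,\dots,Y_K$ of $Y(Z)$ over a one-letter alphabet. Each level then has one chain, which visits the copies in order. Its start and end become the new terminals. Rename levels $1,\dots,h-1$ as $2,\dots,h$, and add terminals $s_1,t_1$ with $2K$ edges of level 1:

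- For odd $j$, join $s_1$ to $s_0(Y_j)$, and $t_1$ to $t_0(Y_j)$.
- For even $j$, join $s_1$ to $t_0(Y_j)$, and $t_1$ to $s_0(Y_j)$.

The spines of the copies give $K$ lanes of level 1. The result $Y'$ has at most $(K+(K+1)+2K)BZ^2\le5KBZ^2$ edges.

Take a trace with $\prod_{a=1}^h(\mu_a(Y')-\theta-10/K)_+\ge1/Z$. In particular $\mu_1(Y')>0$. We claim that $F_1$ contains the entire spine of some copy $Y_j$. If not, delete from each copy a spine edge that is not in $F_1$. This breaks the spine of $Y'$ into $K+1$ pieces. By the alternation above, no piece is joined to both $s_1$ and $t_1$. As $F_1$ uses only levels 0 and 1, we get $\mu_1(Y')=0$, a contradiction.

For $a\ge2$, set aside the $2K$ new edges and apply Lemma 3.3 to $Y_j$. Since $2K\le w_a/K$, we obtain $\mu_a(Y')\le\mu_a(Y_j)+10/K$. Hence $\prod_{a\ge2}(\mu_a(Y_j)-\theta)_+\ge1/Z$. So some spine edge of $Y_j$ lies in $F_2,\dots,F_h$. It lies in $F_1$ as well. ∎

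*Proof of Theorem 3.2.* A single spine edge is a $0$-family of weight 1 with $h=0$. Apply Lemma 3.7 to it. Then repeat the following $h-1$ times: split twice, and cross once. After these $3h-2$ steps the widths are $K^{2a-1}$, the weight is $K^{O(h)}$, and $\theta\le30h/K$.

Output the member with $Z=K^h$. If all densities are at least $31h/K$, each factor in Definition 3.5 is at least $1/K$, so the trace collides. The widths and the size bound hold for any list. Only soundness needs the list to be good. ∎

## 4. From Selections to Networks

Our reductions pass through the following problem, with $h\ge2$.

**DEFINITION 4.1.** A *selection instance* has $N$ *jobs*, each with its own nonempty set of at most $Q$ *options*. It also has a set of *clashes*, which are $h$-tuples of options with overlap at most $\Delta$. A *selection* is a set containing at most one option of each job.

- The instance is *satisfiable* if some selection of size $N$ contains at most one coordinate of each clash.
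- It is *$\delta$-unsatisfiable* if $A_1\times\dots\times A_h$ contains a clash for all selections $A_1,\dots,A_h$ of size at least $\delta N$.

**The basic instance.** Given a selection instance and $\delta\in(0,1]$, put $K=\lceil\max(\Delta,40h^2Q/\delta)\rceil$.

1. For each clash $x$, take a copy $Y_x$ of the gadget of Theorem 3.2 and label it $x$.
2. Wire the copies, using the options as the alphabet. For an option $o$ of job $J$, chain $(a,o)$ starts at a vertex $u_{a,J}$ and ends at the sink $t$. The level-0 chain starts and ends at fresh vertices. Call this network $H$.
3. Give each edge its level as its priority. Place $w_a$ requests of priority $a$ at each $u_{a,J}$.

There are at most $NQ\Delta^{h-1}$ clashes, so $H$ has $NK^{O(h)}$ edges.

**LEMMA 4.2.** *If the selection instance is satisfiable, the basic instance can be routed with congestion 1.*

*Proof.* Send the requests at $u_{a,J}$ along the lanes of chain $(a,o)$, where $o$ is the selected option of $J$. Each gadget is visited by at most one of these chains. ∎

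Lemma 4.2 holds whether or not the gadget is sound. In all lower bounds below we assume that it is. Thus our reductions err only on unsatisfiable formulas, and with probability at most $1/2$.

Fix a trace in $H$. An option $o$ is *open at level $a$* if $\mu_a(Y_x)\ge31h/K$ for every clash with $x_a=o$. Let $C_a$ be the set of jobs with no such option. Let $A_a$ contain one such option from each other job, so that $|A_a|=N-|C_a|$.

**LEMMA 4.3.**

1. *The trace collides in $Y_x$ for every clash $x\in A_1\times\dots\times A_h$.*
2. *For each $a$ there is a set $S_a$, consisting of the vertices $u_{a,J}$ with $J\in C_a$ and some gadget vertices, that is left by at most $\delta|C_a|w_a/h$ edges of $F_a$.*

*Proof.* The first part is soundness. For the second, every option $o$ of a job in $C_a$ has a gadget on chain $(a,o)$ with $\mu_a<31h/K$. Apply Lemma 3.3 to it. Let $S_a$ be the union of the resulting sets and the start vertices of these chains. Their first bundles lie inside $S_a$. So each job contributes at most $Q(31h+9)w_a/K\le\delta w_a/h$ leaving edges. ∎

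**Gap example.** Take one job with $h$ options, and let every $h$-tuple be a clash. This is $\delta$-unsatisfiable for every $\delta$. Yet its basic instance has a priority flow of value 1: send $1/h$ along each lane of each chain $(a,o)$. Each level then puts at most $1/h$ on any edge.

## 5. Congestion and Dynamic Power

In this section $\delta=1$. Given a routing of the basic instance, $F_a$ is the set of edges used by requests of priority $a$.

**LEMMA 5.1.** *If the selection instance is 1-unsatisfiable, every routing has congestion at least $h$.*

*Proof.* If some $C_a$ is nonempty, then $|C_a|w_a$ requests leave $S_a$ through at most $|C_a|w_a/h$ edges. Otherwise every $A_a$ has size $N$. Their product then contains a clash, and Lemma 4.3 gives an edge used by all $h$ priorities. ∎

**LEMMA 5.2.** *A 3SAT formula of size $n$ can be reduced in time $n^{O(\log h)}h^{O(h)}$ to a selection instance with $N=n^{O(\log h)}$ and $Q,\Delta\le h^{O(1)}$. If the formula is satisfiable, so is the instance. Otherwise the product of any $h$ selections of size at least $(1-\frac1{4h})N$ contains at least $N/h^{O(1)}$ clashes.*

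*Proof.* Apply Theorem 2.1 with $\epsilon=1/(4h^2)$, and let $d_U,d_V$ be the two degrees. The jobs are the vertices $u\in U$, with options $(u,\sigma)$ for $\sigma\in\Sigma$. A tuple $((u_a,\sigma_a))_{a\in[h]}$ is a clash if the $u_a$ have a common neighbor $v$ at which the projections $\pi_{u_av}(\sigma_a)$ are all distinct. The overlap is at most $d_Ud_V|\Sigma|$. A labeling that satisfies every edge contains at most one coordinate of each clash.

Suppose the formula is unsatisfiable, and let $A_1,\dots,A_h$ be selections of the stated size. Call $v$ *poor for $a$* if the options in $A_a$ project to fewer than $h$ distinct labels at $v$. Let $\beta$ be the fraction of such $v$. Label $U$ according to $A_a$, and give each poor $v$ its most frequent projected label. This satisfies at least a $(\beta-\frac1{4h})/h$ fraction of the edges, so $\beta\le1/(2h)$.

Hence at least half of $V$ is poor for no $a$. At each such vertex we can greedily choose options from $A_1,\dots,A_h$ with distinct projections, which gives a clash. A clash arises from at most $d_U$ vertices. So there are at least $|V|/(2d_U)=N/(2d_V)$ of them. ∎

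*Proof of Theorem 1.1.* Take $h=\lceil\log n\rceil$ in Lemma 5.2. The basic instance has $m=h^{O(h)}=n^{O(\log\log n)}$ edges. Since also $m\ge2^h$, we get $h=\Omega(\log m/\log\log m)$. Lemmas 4.2 and 5.1 give the hardness. The gap example also has $h^{O(h)}$ edges, and Lemma 5.1 applied to it gives the second claim. ∎

*Proof of Theorem 1.3.* Take $h=\lfloor\alpha/\log\alpha\rfloor$ in Lemma 5.2. Now $K$ is a constant, so we can find a good list by exhaustive search. The reduction is deterministic and polynomial. If the formula is satisfiable, the optimal power is at most $m\le Nh^{O(h)}$.

Otherwise, consider any routing. Suppose that $|C_a|>N/(4h)$ for some $a$. The edges of $F_a$ leaving $S_a$ have total load at least $|C_a|w_a$ and average load at least $h$. By convexity, their power is at least $|C_a|w_ah^{\alpha-1}\ge Nh^{\alpha-2}/4$. If there is no such $a$, Lemmas 5.2 and 4.3 give $N/h^{O(1)}$ disjoint gadgets that each contain an edge of load at least $h$.

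In both cases the power is at least $Nh^{\alpha-O(1)}$. The gap is therefore $h^{\alpha-O(h)}=h^\alpha2^{-O(\alpha)}$. ∎

## 6. Throughput with Constant Congestion

### 6.1. Shifting the Levels

Let $W_a=w_1+\dots+w_a$, with $W_0=0$, and let $W=W_h$. Obtain $H^+$ from $H$ by adding a source vertex, joined to each $u_{a,J}$ by $w_a$ parallel *access edges* of level $a$.

**The shifted instance.**

1. Place copies $H_W,\dots,H_1$ of $H^+$ in series. Copy $H_i$ has source $y_i$ and sink $y_{i-1}$. The sink of the instance is $y_0$.
2. In $H_i$, give priority $i$ to the level-0 edges, and priority $i+W_{a-1}$ to the edges of level $a\ge1$.
3. For each $p\in[W]$, place $N$ requests of priority $p$ at $y_p$.

There are $k=NW$ requests and $NK^{O(h)}$ edges. A request of priority $p$ must cross $H_i$ for every $i\le p$. It *has level $a$ in $H_i$* if $W_{a-1}\le p-i<W_a$. In that case it may use exactly the edges of $H_i$ of level at most $a$.

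**LEMMA 6.1.** *If the basic instance has a routing with congestion 1, or a priority flow of value 1, then so does the shifted instance. If the selection instance is $\delta$-unsatisfiable, at most $6h\delta k$ requests of the shifted instance can be routed with congestion less than $h$.*

*Proof.* At most $Nw_a$ requests have level $a$ in $H_i$. Match them to distinct priority-$a$ requests of the basic instance. Let each follow its partner's route, preceded by its own access edge. This proves the first claim.

For the second claim, fix a routing with congestion less than $h$, and fix $i$. Let $F_a$ be the set of edges of $H_i$ used by routed requests that have level $a$ there. No edge lies in every $F_a$. So by Lemma 4.3 and $\delta$-unsatisfiability, some level $a$ has $|A_a|<\delta N$.

The edges of $F_a$ that leave $S_a\cup\{y_i\}$ are of three kinds:

- access edges of lower levels, at most $NW_{a-1}\le2Nw_a/K^2\le\delta Nw_a/2$ in number;
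- level-$a$ access edges to jobs outside $C_a$, at most $\delta Nw_a$;
- edges counted in Lemma 4.3, at most $\delta Nw_a/2$.

Thus at most $2h\delta Nw_a$ routed requests have level $a$ in $H_i$. At most $NW_{a-1}$ requests have a lower level. Altogether, at most $3h\delta NW_a$ routed requests have priority in the interval $[i,i+W_a)$.

Every $i\in[W]$ starts such an interval. Beginning at $i=1$, cover $[W]$ with consecutive ones. Their total length is at most $2W$, so at most $6h\delta NW$ requests are routed. ∎

### 6.2. A Polynomial Gap

**LEMMA 6.2.** *For every constant $h\ge2$, a sufficiently large 3SAT formula can be reduced in polynomial time to a selection instance and a number $\delta\le(6h)^{-2}$, with $1/\delta$ polynomially bounded. We have $N,Q,\Delta\le\delta^{-O(1)}$, where the exponent does not depend on $h$. The instance is satisfiable if the formula is, and is $\delta$-unsatisfiable otherwise.*

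*Proof.* Apply Theorem 2.1 with $\epsilon=1/4$, and put the graph of Theorem 2.2 on $U$. Let $M=|U||\Sigma|$. Choose the least $L$ with $(16/15)^L\ge2(2M)^h$, and set $\delta=(4/5)^L$.

The jobs are the $L$-step walks. An option assigns a label to each of the $L+1$ positions of its walk, and *contains* the resulting pairs $(u,\sigma)$. Two pairs *disagree* if they have different projections at a common neighbor in $V$. Two options disagree if a pair in one disagrees with a pair in the other. The clashes are the $h$-tuples of pairwise disagreeing options.

We have $N=|U|d^L$, $Q=|\Sigma|^{L+1}$ and $\Delta\le NQ$. All three are $2^{O(L)}$, and $L=\Theta(h\log M)$, which gives the size bounds. A labeling that satisfies every edge yields a selection of size $N$ with no disagreements.

Now suppose the formula is unsatisfiable. We use the following claim.

> Any two selections $A,B$ of size more than $2(3/4)^LN$ have subsets $A',B'$, each of relative size at least $1/(2M)$, such that every option in $A'$ disagrees with every option in $B'$.

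To prove it, call a pair *popular in $A$* if at least $|A|/(2M)$ options of $A$ contain it. At least half of the options of $A$ contain only popular pairs, and these options belong to distinct walks. By Theorem 2.2, the set $U_A$ of vertices that occur in popular pairs has size more than $2|U|/3$. The same holds for $U_B$.

Suppose that no popular pair of $A$ disagrees with a popular pair of $B$. Label $U_A$ using popular pairs of $A$. Label each $v$ that has a neighbor in $U_B$ by projecting a popular pair of $B$. This satisfies every edge at $U_A\cap U_B$, which is more than a third of all edges, a contradiction. So two popular pairs disagree, and we let $A'$ and $B'$ be the options containing them.

Given $h$ selections of size at least $\delta N$, apply the claim to each pair of them in turn. Each selection shrinks $h-1$ times, so its size stays at least $\delta N/(2M)^{h-1}>2(3/4)^LN$. At the end, any choice of one option from each is a clash. ∎

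*Proof of Theorem 1.2.* Take $h=c+1$ in Lemma 6.2 and build the shifted instance. Then $K=\delta^{-O(1)}$ and $m=\delta^{-O(h)}$, which is polynomial in the size of the formula. If the formula is satisfiable, Lemmas 4.2 and 6.1 route all requests with congestion 1. Otherwise the fraction routable with congestion $c$ is at most

$$6h\delta\ \le\ \sqrt\delta\ \le\ m^{-\gamma/c}.$$

For the second claim, apply the same calculation to the gap example, with any $\delta\le(6h)^{-2}$. ∎

## 7. Conclusion

We showed that priorities alone make randomized rounding essentially optimal for undirected single-sink routing, under three objectives. Our reductions use randomness only for the list of Lemma 3.4. Listing all of $[K]^h$ instead gives (3.1) with $K^h$ in place of $K^6$, and hence a deterministic gadget of size $K^{O(h^2)}$. This proves Theorem 1.2 under $\mathrm P\ne\mathrm{NP}$, with the weaker exponent $\gamma/c^2$. It would be interesting to obtain $\gamma/c$ deterministically. Our construction does not preserve planarity, and we do not know whether constant congestion gives a poly-logarithmic throughput approximation in planar networks with priorities.

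## Appendix A. Randomized Rounding

These bounds are standard [6, 15, 17]. Rounding uses only paths of the fractional solution, so it respects priorities.

**Congestion.** Compute a fractional routing of minimum congestion, and let each request independently pick a path from its flow. By the Chernoff bound, the congestion is $O(\log m/\log\log m)$ times the integral optimum with high probability.

**Throughput.** Maximize the total flow, subject to unit capacities and at most one unit per request. The value is at least $1/c$ times the optimum with congestion $c$. Put $\eta=(2m)^{-1/c}$. Each request independently picks at most one path, choosing each with probability $\eta$ times its flow. Discard a path if one of its edges lies on $c$ other picked paths. This happens with probability at most $m\eta^c=1/2$. The remaining paths have congestion at most $c$, and their expected number is at least $\eta/2$ times the flow value.

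**Dynamic power.** Minimize $\sum_e(x_e+x_e^\alpha)$ over the load vectors $x$ of fractional routings. The minimum is at most twice the integral optimum. After independent rounding, Rosenthal's inequality with the constants of [13] gives $\mathbb E[\ell_e^\alpha]\le O(\alpha/\log\alpha)^\alpha\max(x_e,x_e^\alpha)$ for $\alpha\ge2$.
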